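# Using Slack Variables to Prove the Single-Scenario Facet Theorem for Stochastic Single Node Flow Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality derived from one scenario of a stochastic mixed-integer program remains valid for the extensive form, but it may cease to define a facet. Mildebrath, Gonzalez, Schaefer and Hemmati characterized the single-scenario inequalities that define facets of a full-dimensional stochastic single node fixed-charge flow polytope. We give a short, self-contained proof of their theorem. We assume only that, in every scenario, the capacities are positive and the total outgoing capacity exceeds the demand. Replacing each outgoing flow by its unused capacity turns the other scenarios into packing constraints. The codimension of a single-scenario face can then be read off directly, and necessity and sufficiency follow together.

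## 1. Introduction and Background

Two-stage stochastic mixed-integer programs describe decisions that must be taken before some of the data are known. With finitely many scenarios, such a program has an extensive form, in which a first-stage vector $x$ is linked to one recourse vector $y^k$ for each scenario $k$ (Birge and Louveaux, 2011). Polyhedral results for the deterministic problem supply valid inequalities

$$\alpha^T x+\beta^T y^k\ge \tau \tag{FI}$$

that involve just one scenario. One would like to know which of them define facets of the convex hull of the extensive form.

The single node fixed-charge flow (SFCF) polytope is a natural setting for this question, since many of its facets are known (Padberg et al., 1985; Van Roy and Wolsey, 1986; Atamtürk, 2001). Padberg et al. (1985) determined when a facet of the associated knapsack polytope gives a facet of a deterministic flow polytope. Mildebrath et al. (2019) introduced the stochastic SFCF (S-SFCF) polytope and answered the question for it in their Theorem 1. That work also appears under a different title (Mildebrath et al., 2020). Karagoz et al. (2024) later gave necessary and sufficient conditions for facet preservation in more general stochastic mixed-integer programs. We have had access to these last two papers only through their abstracts, so our comparison of proofs, and our numbering of cited results, refer to the 2019 text.

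Mildebrath et al. (2019) prove sufficiency by constructing $N(K+1)$ affinely independent tight points, where $N$ counts arcs and $K$ counts scenarios. They perturb a family of feasible points, average these to obtain a common base point, and exchange that point into an affine basis of a projected facet. Two lemmas on affine independence support the construction. A second construction establishes that the polytope is full-dimensional. Necessity has a separate proof, which invokes a projection theorem of Balas and Oosten (1998).

This paper makes two contributions.

1. We replace all of these steps by one change of variables and one computation of an affine hull (Lemma 1). The computation is applied once to the polytope and once to the face, and the theorem follows by subtraction. No result from the literature is needed.

2. Under assumptions (A1) and (A3) below, the same argument gives the exact codimension of the face defined by any valid inequality (FI). It does not require full dimension, and it excludes no inequalities from the necessity statement.

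The ingredients have earlier sources. Complementing a bounded variable is a standard device, as is the use of downward closure in dimension arguments (see Hammer et al., 1975; Balas and Fischetti, 1997). Balas and Oosten (1998) express the dimension lost under a projection in terms of the equality subsystem, and Lemma 1 evaluates that loss directly for the sets at hand. The step length $\varepsilon$ in its proof comes from Mildebrath et al. (2019), as does the observation that a positive slack forces an active arc and surplus capacity. Our contribution is to combine these facts so that the rest of their argument becomes unnecessary.

Section 2 defines the polytopes, and Section 3 gives the theorem with its entire proof. Section 4 derives two corollaries, and Section 5 concludes.

## 2. The Stochastic SFCF Polytope and its Projections

Let $\mathcal N=\{1,\dots,N\}$ be a set of arcs, partitioned into outgoing arcs $\mathcal N^+$ and incoming arcs $\mathcal N^-$. Let $\mathcal K=\{1,\dots,K\}$ be the set of scenarios. Scenario $\ell$ has capacities $u^\ell_i$, demand $d^\ell$, and feasible set

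$$X^\ell:=\Big\{(x,y^\ell)\in\{0,1\}^N\times\mathbb R^N \;\Big|\; \sum_{i\in\mathcal N^+}y_i^\ell-\sum_{i\in\mathcal N^-}y_i^\ell\ge d^\ell,\quad 0\le y_i^\ell\le u_i^\ell x_i \text{ for all } i\in\mathcal N\Big\}.$$

The feasible set of the extensive form is

$$X^{\rm ext}:=\{(x,y^1,\dots,y^K)\mid (x,y^\ell)\in X^\ell \text{ for all }\ell\in\mathcal K\}.$$

Fix $k\in\mathcal K$, and let $\pi$ denote projection onto the coordinates $(x,y^k)$. We work with three polytopes:

1. the S-SFCF polytope $\mathcal S^{\rm ext}:=\operatorname{conv}(X^{\rm ext})$;
2. the deterministic polytope $\mathcal D^k:=\operatorname{conv}(X^k)$;
3. the projected polytope $\mathcal P^k:=\pi(\mathcal S^{\rm ext})=\operatorname{conv}(\pi(X^{\rm ext}))$.

Since $\pi(X^{\rm ext})\subseteq X^k$, an inequality (FI) that is valid for $\mathcal D^k$ is valid for $\mathcal P^k$. Validity for $\mathcal P^k$ is equivalent to validity for $\mathcal S^{\rm ext}$.

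The dimension of a set is that of its affine hull, with $\dim\emptyset=-1$. A point is *tight* if it satisfies (FI) with equality. A valid inequality is facet-defining for a polytope $Q$ if its face has dimension $\dim Q-1$.

Define the *surplus capacity* of $x$ in scenario $\ell$ by

$$r^\ell(x):=\sum_{j\in\mathcal N^+}u_j^\ell x_j-d^\ell .$$

Writing $\mathbf 1$ for the all-ones vector and $e_j$ for a unit vector, the standing assumptions of Mildebrath et al. (2019) are

$$u_i^\ell>0\quad\text{for all } i\in\mathcal N,\ \ell\in\mathcal K, \tag{A1}$$

$$r^\ell(\mathbf 1-e_j)\ge 0\quad\text{for all } j\in\mathcal N^+,\ \ell\in\mathcal K, \tag{A2}$$

$$r^\ell(\mathbf 1)>0\quad\text{for all } \ell\in\mathcal K. \tag{A3}$$

We will not use (A2).

## 3. The Relationship Between Faces of the Projected and Extensive Polytopes

Let $\mathcal I:=\mathcal N\times(\mathcal K\setminus\{k\})$ index the coordinates that $\pi$ removes.

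**Theorem 1.** *Assume (A1) and (A3), and let (FI) be valid for $\mathcal P^k$. Then (FI) is facet-defining for $\mathcal S^{\rm ext}$ if and only if both of the following hold:*

1. *(FI) is facet-defining for $\mathcal P^k$.*
2. *For every $(i,\ell)\in\mathcal I$, some tight point of $X^{\rm ext}$ has $x_i=1$ and $r^\ell(x)>0$.*

*More precisely, let $F$ and $G$ be the faces of $\mathcal S^{\rm ext}$ and $\mathcal P^k$ defined by (FI), and let $m$ be the number of pairs for which Condition 2 fails. Then*

$$\dim\mathcal S^{\rm ext}-\dim F=(\dim\mathcal P^k-\dim G)+m. \tag{1}$$

This contains Theorem 1 of Mildebrath et al. (2019). Their statement has the same two conditions, assumes in addition (A2) and validity for $\mathcal D^k$, and omits certain bound inequalities from the necessity part.

The proof rests on one lemma. For $V\subseteq\pi(X^{\rm ext})$, let

$$\mathcal I(V):=\{(i,\ell)\in\mathcal I\mid \text{some }(x,y^k)\in V\text{ has }x_i=1\text{ and }r^\ell(x)>0\}.$$

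**Lemma 1.** *Assume (A1). Let $V\subseteq\pi(X^{\rm ext})$ and $T:=X^{\rm ext}\cap\pi^{-1}(V)$. Then $\dim T=\dim V+|\mathcal I(V)|$.*

*Proof.* If $V=\emptyset$, both sides equal $-1$, so let $V\neq\emptyset$. For each $(i,\ell)\in\mathcal I$, replace $y_i^\ell$ by the slack variable

$$z_i^\ell:=\begin{cases}u_i^\ell x_i-y_i^\ell, & i\in\mathcal N^+,\\ y_i^\ell, & i\in\mathcal N^-.\end{cases} \tag{2}$$

This change of coordinates is linear and invertible, so it preserves dimension. It leaves $v:=(x,y^k)$ unchanged. In the new coordinates, $T$ consists of the points $(v,z)$ with $v\in V$ that satisfy, for every $\ell\ne k$,

$$0\le z_i^\ell\le u_i^\ell x_i\quad\text{for all } i\in\mathcal N,\qquad \sum_{i\in\mathcal N}z_i^\ell\le r^\ell(x). \tag{3}$$

Let $L\subseteq\mathbb R^{\mathcal I}$ be the span of the unit vectors $e_{i\ell}$ with $(i,\ell)\in\mathcal I(V)$. It suffices to show that

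$$\operatorname{aff}(T)=\operatorname{aff}(V)\times L.$$

"$\subseteq$" By (3), $z_i^\ell>0$ forces $x_i=1$ and $r^\ell(x)>0$. Hence $T\subseteq V\times L$.

"$\supseteq$" For each $v\in V$, system (3) has a solution, and therefore has the solution $z=0$. Hence $V\times\{0\}\subseteq T$. Given $(i,\ell)\in\mathcal I(V)$, choose $v\in V$ with $x_i=1$ and $r^\ell(x)>0$, and put $\varepsilon:=\min\{u_i^\ell,r^\ell(x)\}>0$. Both $(v,0)$ and $(v,\varepsilon e_{i\ell})$ lie in $T$, so $(0,e_{i\ell})$ is a direction of $\operatorname{aff}(T)$. These directions span $\{0\}\times L$. $\square$

*Proof of Theorem 1.* Let $V_0:=\pi(X^{\rm ext})$, and let $V_1$ be the set of its tight points. Because (FI) is valid, $G$ is the convex hull of $V_1$, and $F$ is the convex hull of $X^{\rm ext}\cap\pi^{-1}(V_1)$.

By (A3), we obtain a point of $X^{\rm ext}$ by setting $x=\mathbf 1$ and, in every scenario, saturating the outgoing arcs and leaving the incoming arcs empty. All its surplus capacities are positive, so $\mathcal I(V_0)=\mathcal I$. By definition, $|\mathcal I(V_1)|=|\mathcal I|-m$. Lemma 1, applied to $V_0$ and to $V_1$, gives

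$$\dim\mathcal S^{\rm ext}=\dim\mathcal P^k+|\mathcal I|,\qquad \dim F=\dim G+|\mathcal I|-m.$$

Subtracting yields (1).

Both terms on the right of (1) are nonnegative integers. If the first is zero, then $G=\mathcal P^k$, so $V_1=V_0$ and $m=0$ as well. Their sum therefore equals $1$ exactly when $\dim\mathcal P^k-\dim G=1$ and $m=0$. These are Conditions 1 and 2. $\square$

## 4. Implications of the Codimension Formula

The argument does not depend on the number of scenarios that the projection retains.

**Corollary 1.** *Assume (A1) and (A3), and let $\mathcal K_0\subseteq\mathcal K$. Theorem 1 holds for every inequality in the variables $(x,(y^k)_{k\in\mathcal K_0})$ that is valid for $\mathcal S^{\rm ext}$, with $\mathcal P^k$ replaced by the projection of $\mathcal S^{\rm ext}$ onto these variables and $\mathcal I$ replaced by $\mathcal N\times(\mathcal K\setminus\mathcal K_0)$.*

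*Proof.* Repeat Section 3 with $v:=(x,(y^k)_{k\in\mathcal K_0})$, reading $\ell\notin\mathcal K_0$ for $\ell\ne k$. $\square$

The case $\mathcal K_0=\emptyset$ gives Corollary 4 of Mildebrath et al. (2019). The following data are from their Example 2, which shows that Condition 1 alone is insufficient. Formula (1) measures by how much it fails.

**Example 1.** Let $\mathcal N=\mathcal N^+=\{1,2,3,4\}$, $K=2$, $u^1=(1,1,1,1)$, $u^2=(1.1,1.1,1.1,0.9)$ and $d^1=d^2=3$. Each scenario admits exactly the first-stage vectors $\mathbf 1$ and $\mathbf 1-e_j$, $j\in\mathcal N$, so $\mathcal P^2=\mathcal D^2$. These vectors are the vertices of a simplex, of which $\sum_i x_i\ge3$ defines a facet.

The four tight vectors have $r^2(x)>0$, and every arc is active in at least one of them. By Corollary 1, applied to scenario 2 alone with $\mathcal K_0=\emptyset$, the inequality defines a facet of $\mathcal D^2=\mathcal P^2$. However, all four have $r^1(x)=0$. Thus $m=4$ for $k=2$, and the inequality defines a face of $\mathcal S^{\rm ext}$ of codimension $5$.

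No such loss occurs when scenario $k$ is the most restrictive one, in the following sense.

**Corollary 2.** *Assume (A1) and (A3). Suppose that, for all $x\in\{0,1\}^N$ and $\ell\ne k$,*

$$r^k(x)\ge0\ \Rightarrow\ r^\ell(x)\ge0\qquad\text{and}\qquad r^k(x)>0\ \Rightarrow\ r^\ell(x)>0. \tag{4}$$

*Then every facet-defining inequality for $\mathcal D^k$ is facet-defining for $\mathcal S^{\rm ext}$.*

*Proof.* Use the coordinates (2) in all scenarios, including $k$. Every point of $X^k$ has $r^k(x)\ge0$, so by (4) it extends to $X^{\rm ext}$ with $z^\ell=0$ for $\ell\neq k$. Hence $\pi(X^{\rm ext})=X^k$, and Condition 1 holds.

For Condition 2, fix $i\in\mathcal N$. By (4), it suffices to find a tight point of $X^k$ with $x_i=1$ and $r^k(x)>0$. Any tight point of $X^k$ with $z_i^k>0$ will do. If there is none, the facet lies in the face $z_i^k=0$ of $\mathcal D^k$. That face is proper, because $x=\mathbf 1$, $z^k=\varepsilon e_i$ is feasible for small $\varepsilon>0$, and so it equals the facet. The point $x=\mathbf 1$, $z^k=0$ is then tight and has the required properties. $\square$

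Hypothesis (4) holds if all demands are negative. It also holds if the capacities do not depend on the scenario and $d^k$ is the largest demand. Corollary 2 therefore contains Propositions 10 and 11 of Mildebrath et al. (2019).

## 5. Conclusion and Future Work

Under (A1) and (A3), the codimension of a single-scenario face of the S-SFCF polytope is the codimension of its projection plus the number of slack variables (2) from other scenarios that vanish on the face. The theorem of Mildebrath et al. (2019) describes the case in which this total is one.

The proof works because the recourse constraints become packing constraints after a linear change of variables. Flow conservation equations at several nodes generally destroy this form. It would be useful to know for which network models the dimension lost under projection still has an equally explicit count.
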